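# A necessary and sufficient condition for outlier-robust distributed root tracking over time-varying networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of agents is to track the moving root of a sum of time-varying regression functions, knowing only a family of possible root trajectories. The family may be any σ-compact set of sequences, so it may be unbounded and may come from arbitrary continuous time-varying dynamics. We determine exactly which families can be tracked with an error tending to zero almost surely. The local functions are assumed bounded, their sum satisfies a drift condition, and the observations contain martingale noise of bounded variance together with outliers whose average size tends to zero. The criterion is a geometric condition on the trajectories. When it holds, one algorithm tracks the root over every uniformly jointly strongly connected sequence of digraphs, balanced or not. When it fails, even a single agent cannot track the root in probability. For minimal time-invariant dynamics on a compact set, the criterion says that two orbits which have long been close on average must be close at the next step. It holds for the horocycle map of a compact hyperbolic surface, which is mixing, and fails for an analytic torus map whose iterates have sublinear Lipschitz constants. The algorithm keeps its estimates separate from its observation points, and it is not claimed to be computationally efficient.

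**Keywords:** Distributed algorithm, Dynamic stochastic approximation, Unbalanced network, Necessary and sufficient condition

## 1 Introduction

Many estimation tasks in sensor networks amount to finding the root of a sum of functions, each observed in noise by one agent. In target tracking and online optimization the root moves, and the agents have a model of its motion. The basic question is which models allow the tracking error to be driven to zero.

Work on time-varying optimization gives partial answers. Regret bounds are available for nonexpansive models [6, 7], and the error can be bounded in terms of the noise and the speed of the root [8, 9]. The internal model principle [10] describes exact tracking from noise-free gradients. Linear latent dynamics can be learned over a network from noisy gradients [11]. For static problems, time-varying row-stochastic networks are treated in [12].

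Convergence to a moving root in noise is the subject of dynamic stochastic approximation [2–4]. Fu, Chen and Zhao [1] extended it to networks using the expanding truncations of [5]. They proved convergence when the weights are doubly stochastic, the dynamics differs from a translation by a summable amount, and the dynamic noise is summable. These hypotheses force the root to be a known path plus a convergent sequence. Even the constant velocity target in their simulation falls outside them. They asked how far the conditions on the dynamics can be weakened, and whether unbalanced networks can be allowed. To our knowledge, no necessary and sufficient condition for general nonlinear dynamics has been given.

The closest results on nonlinear dynamics concern orbits observed directly in noise. Lalley and Nobel [13] showed that homoclinic pairs can prevent denoising. McGoff and Nobel [14] showed that zero entropy allows a model to be fitted consistently. Ornstein and Weiss [15] studied mean distality, a relative of the condition in our Theorem 2, and its connection with zero entropy. Zero entropy does not suffice for convergence at all times, as Section 6 shows.

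In this paper both questions of [1] are answered for a noise model that includes sparse outliers. First, we define *gradual* families of trajectories and construct a distributed algorithm that tracks every gradual family almost surely. It uses no weights, identifiers or bounds on the network, and each message consists of $l+5$ real numbers, where $l$ is the dimension of the root. Second, we prove that no algorithm tracks a σ-compact family that is not gradual. Third, we simplify the criterion for time-invariant dynamics on compact sets. Finally, we decide trackability for several classes of motion, and find that it is not governed by the growth of Lipschitz constants.

The results have three limitations. Necessity is proved for noise that may contain outliers, as the noise in [1] may, and is not claimed for pure martingale noise. Our conditions on the functions and the noise differ from those in [1], so Theorem 1 does not contain the theorem of [1]. Lastly, the algorithm searches over large sets of trajectories, and its purpose is to establish what is possible.

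Section 2 states the problem and the algorithm. Section 3 gives the assumptions and the results. Section 4 analyses the observation points, and Section 5 proves the main results. Section 6 contains examples, and Section 7 concludes.

## 2 Problem formulation and distributed root-tracking algorithm

### 2.1 Problem formulation

There are $N$ agents, forming the set $\mathcal V$, and they share a clock. At time $k\ge1$ each agent broadcasts one message along the edges of a deterministic digraph $\mathcal G(k)$ on $\mathcal V$. Agent $i$ has an unknown local function $f_{i,k}:\mathbb R^l\to\mathbb R^l$, and $\theta_k$ is the root of

$$f_k=\frac1N\sum_{i=1}^N f_{i,k}. \tag{1}$$

Agent $i$ chooses a point $x_{i,k}$ and observes

$$O_{i,k}=f_{i,k}(x_{i,k})+e_{i,k}+\nu_{i,k}, \tag{2}$$

where $e_{i,k}$ is the noise and $\nu_{i,k}$ is the outlier. It also reports an estimate $\hat\theta_{i,k}$. The goal is $\hat\theta_{i,k}-\theta_k\to0$.

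The agents know a nonempty family $\mathcal T\subset(\mathbb R^l)^{\mathbb N}$ containing the deterministic sequence $\theta=(\theta_k)$. Throughout, $\mathcal T$ is σ-compact, that is, a countable union of compact sets in the product topology. This covers the model

$$\theta_{k+1}=g_k(\theta_k)+\xi_{k+1} \tag{3}$$

with known continuous maps $g_k$ and unknown $\theta_1$, where $\xi$ is either summable or bounded by an unknown multiple of a known sequence. It also covers continuous models with finitely many hidden states or unknown parameters.

For $a,b\in\mathbb R^l$ and sequences $u,v$, put

$$\rho(a,b)=\min\{\|a-b\|,1\},\qquad D_n(u,v)=\frac1n\sum_{k=1}^n\rho(u_k,v_k),\qquad D_n^*=\max_{m\le n}D_m .$$

An $\varepsilon$-net of $F$ for $D_n$ is a set of sequences such that every element of $F$ is within $D_n$-distance $\varepsilon$ of one of them.

**Definition 1** Let $0<\varepsilon<1$. A nonempty compact set $F\subset\mathcal T$ is an *$\varepsilon$-cell* if there are $\delta>0$ and $n_0$ with the following properties.

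**G1** If $u,v\in F$, $n\ge n_0$ and $D_n^*(u,v)\le\delta$, then $\|u_{n+1}-v_{n+1}\|\le\varepsilon$.

**G2** If $u\in F$, $v\in\mathcal T$ and $\limsup_n D_n(u,v)\le\delta$, then $\limsup_k\|u_k-v_k\|\le\varepsilon$.

**G3** For $n\ge n_0$, the set $F$ has an $\varepsilon$-net for $D_n$ with at most $e^{\varepsilon n}$ elements.

The family $\mathcal T$ is *gradual* if, for every $\varepsilon\in(0,1)$, it is a countable union of $\varepsilon$-cells.

G1 forbids sudden separation within a cell. G2 forbids rare but recurring excursions from a trajectory. G3 says that new information appears at a small rate.

### 2.2 Algorithm

Let $[z]_R$ be the projection of $z$ onto the closed ball of radius $R$ about the origin. A *test field* is a continuous map $\psi:\mathbb R^l\to\mathbb R^l$ with $\|\psi\|\le1$ such that, for some $R>0$,

$$\psi(z)=\psi([z]_R)\ \text{ for all }z,\qquad z^T\psi(z)<0\ \text{ when }\|z\|=R .$$

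Each test field is uniformly continuous and is determined by its restriction to a ball of integer radius. Hence the test fields have a countable subset $\mathcal P_0$ that is dense in the supremum norm. Let $\mathcal Z_0$ be the set of finitely supported sequences with entries in $\mathbb Q^l$.

Suppose $\mathcal T$ is gradual. For each $q\ge1$ fix a countable cover $\mathcal C_q$ of $\mathcal T$ by $2^{-q}$-cells, and write $\delta_{q,F}$ for the constant $\delta$ of $F\in\mathcal C_q$.

A *tester* is a quadruple $(q,F,\psi,M)$ with $F\in\mathcal C_q$, $\psi\in\mathcal P_0$ and $M\in\mathbb N$. Number the testers $s=1,2,\dots$, and denote their data by $\varepsilon_s=2^{-q}$, $F_s$, $\psi_s$, $M_s$. Fix also enumerations of $\mathbb Q^l$ and of each $\mathcal C_q\times\mathcal Z_0$. All these choices are common to the agents.

Set $x_{i,1}=\hat\theta_{i,1}=0$. Epoch $j\ge0$ is the interval $I_j=\{2^j+1,\dots,2^{j+1}\}$. In this epoch, $\mathcal N_s$ denotes a fixed smallest $\varepsilon_s$-net of $F_s$ for $D_{2^{j+1}}$. It is finite by compactness. Agent $i$ holds a counter $\sigma_{i,j}\le j$, with $\sigma_{i,0}=0$, and divides $I_j$ into consecutive rounds $J_1,\dots,J_m$ of length $2^{\sigma_{i,j}}$. It performs the following steps.

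*Step 1: sampling.* At the end of round $r$, it draws a label $\lambda$ uniformly from $[0,1]$ and a time $t$ uniformly from $J_r$. All draws are independent of each other and of the past. It forms the packet $(\lambda,t,O_{i,t})$. If $r<m$, then during round $r+1$ it keeps and broadcasts the packet of largest label among those it has seen with time in $J_r$. At the end of that round it accepts the packet it holds, denoted by $(\lambda_r,t_r,Y_r)$.

*Step 2: observation points.* We omit the index $i$, and write $r'\prec r$ if $1\le r'<r$ and $r-r'$ is even. For $s\le j$ and $k\in J_r$, define a probability vector on $\mathcal N_s$, a vector field and a score by

$$p_{s,r}(u)\propto\exp\Big\{\sqrt{\varepsilon_s}\sum_{r'\prec r}\psi_s(x_{t_{r'}}-u_{t_{r'}})^T[Y_{r'}]_{M_s}\Big\}, \tag{4}$$

$$\Psi_{s,k}(x)=\sum_{u\in\mathcal N_s}p_{s,r}(u)\,\psi_s(x-u_k), \tag{5}$$

$$G_{s,r}=\sum_{r'\prec r}\Psi_{s,t_{r'}}(x_{t_{r'}})^TY_{r'} . \tag{6}$$

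With $a^+=\max\{a,0\}$, the point $x_k$ is the first element of $\mathbb Q^l$ satisfying

$$\Big\|\sum_{s\le j}2^{-s}G_{s,r}^+\,\Psi_{s,k}(x_k)\Big\|\le1 . \tag{7}$$

*Step 3: round length.* Let $c_{i,j}$ be the sum of the labels accepted in epoch $j$, with $c_{i,-1}=0$. Throughout epoch $j$ the agents run max-consensus on $\sigma_{i,j}$, $c_{i,j-1}$ and $-c_{i,j-1}$. That is, each agent broadcasts the largest value of each quantity it has seen. If $\hat\sigma$, $\bar c$ and $-\underline c$ are the final values at agent $i$, it sets

$$\sigma_{i,j+1}=\hat\sigma+\mathbb I_{[\bar c\ne\underline c]} . \tag{8}$$

*Step 4: estimates.* Write $x_i=(x_{i,k})_k$. For $(F,z)\in\mathcal C_q\times\mathcal Z_0$, call $u\in F$ a *witness* at time $n$ if

$$D_n^*(x_i,u+z)\le\delta_{q,F}/2 . \tag{9}$$

Among the first $n$ pairs take the first that has a witness $u$, chosen by a fixed rule, and set $\hat\theta^{\,q}_{i,n+1}=u_{n+1}$. Use the value $0$ if there is no such pair. Finally, $\hat\theta_{i,n+1}=\hat\theta^{\,q}_{i,n+1}$ for the largest $q\le n$ such that

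$$\|\hat\theta^{\,p}_{i,n+1}-\hat\theta^{\,p+1}_{i,n+1}\|\le4\cdot2^{-p}\quad\text{for all }1\le p<q . \tag{10}$$

The steps have the following roles. 1) Step 1 selects one observation uniformly from the whole network, so imbalance causes no bias. 2) A tester's score grows when the observations keep pointing towards one of its trajectories. Rule (7) prevents any score from growing linearly, which forces $x_k$ to be near $\theta_k$ at most times. 3) Step 3 lengthens the rounds until the agents agree. 4) Step 4 removes the remaining rare errors.

**Remark 1** The ingredients have well-known sources. Rule (7) follows defensive forecasting and forecast hedging [16, 17]. The exponential weights (4) and the positive-part potential used below are standard [18]. Propagating an extreme random label is in the spirit of [21], and the counter (8) is modelled on the truncation numbers of [1, 5]. Step 4 combines identification by enumeration [19] with a rule of Lepskii's type [20].

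## 3 Assumptions and convergence result

### 3.1 Assumptions

Let $\{\mathcal F_k\}$ be a filtration to which the noises, the outliers and the random draws are adapted. The point $x_{i,k}$ is $\mathcal F_{k-1}$-measurable. The agents know none of the constants below.

**A1** There is an integer $B$ such that the union of any $B$ consecutive graphs $\mathcal G(k)$ is strongly connected.

**A2** For every $\kappa>0$ there are a test field $\psi$ and $a>0$ such that

$$\psi(x-\theta_k)^Tf_k(x)\ge a\,\mathbb I_{[\|x-\theta_k\|\ge\kappa]}\quad\text{for all }x,k .$$

**A3** The functions $f_{i,k}$ are Borel, and $\|f_{i,k}(x)\|\le C$ for all $i,k,x$.

**A4** Almost surely, for every $i$,

$$\mathbb E[e_{i,k}\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\|e_{i,k}\|^2\mid\mathcal F_{k-1}]\le C^2,\qquad \frac1n\sum_{k\le n}\|\nu_{i,k}\|\to0 .$$

A1 imposes no balance condition.

A2 follows from a Lyapunov condition as in [1] together with inward drift far from the root. Suppose that $v$ is continuously differentiable, and that $v_x(x-\theta_k)^Tf_k(x)$ is uniformly negative on each annulus $0<r_1\le\|x-\theta_k\|\le r_2$. Suppose also that $(x-\theta_k)^Tf_k(x)\le-a_0\|x-\theta_k\|$ for $\|x-\theta_k\|\ge R$, where $a_0>0$. Then continuous cut-off functions join $0$, a small multiple of $-v_x(z)$, and $-z/\|z\|$ into the required test field.

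Unbounded functions can often be rescaled to satisfy A3. Suppose $\theta_k-h_k$ is bounded for a known path $h_k$, the local functions grow at most like $\|x-\theta_k\|^p$, and the inward drift has the same order. Then it suffices to divide $O_{i,k}$ by $(1+\|x_{i,k}-h_k\|)^p$.

A4 allows, for example, arbitrary bounded outliers on a set of times of density zero. Such noise almost surely satisfies the noise condition of [1] for step-sizes proportional to $1/k$, the choice made in the simulation there.

### 3.2 Main result

Call $\mathcal T$ *trackable* if some distributed algorithm achieves $\hat\theta_{i,k}-\theta_k\to0$ almost surely, for all agents, whenever $\theta\in\mathcal T$ and A1–A4 hold.

For the converse we use a much easier problem. Let $\mathcal Z=\{z:D_n(z,0)\to0\}$. In the *benchmark problem* a single agent observes

$$O_k=[\theta_k+z_k-x_k]_1+e_k, \tag{11}$$

where the $e_k$ are independent $N(0,\mathbf I_l)$ vectors and $z\in\mathcal Z$ is deterministic and unknown. A *procedure* is any measurable, possibly randomized, rule that chooses $x_k$ from $O_1,\dots,O_{k-1}$ and $\hat\theta_k$ from $O_1,\dots,O_k$.

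The benchmark satisfies A1–A4. Indeed, take $f_k(x)=[\theta_k-x]_1$ and $\psi(z)=-[z]_1$, and note that the outlier has norm at most $2\rho(z_k,0)$.

**Theorem 1** *Let $\mathcal T$ be σ-compact.*

*i) Suppose $\mathcal T$ is gradual, $\theta\in\mathcal T$, and A1–A4 hold. Then, almost surely, the points $x_{i,k}$ of the algorithm in Section 2.2 are the same for all agents from some time on, $D_n(x_i,\theta)\to0$, and*

$$\lim_{k\to\infty}\|\hat\theta_{i,k}-\theta_k\|=0\quad\text{for all }i\in\mathcal V .$$

*ii) Suppose some procedure for (11) achieves $\hat\theta_k-\theta_k\to0$ in probability for every $\theta\in\mathcal T$ and $z\in\mathcal Z$. Then $\mathcal T$ is gradual.*

*Consequently, $\mathcal T$ is trackable if and only if it is gradual.*

Thus the class of trackable families is unaffected by the network, by ignorance of the regression functions, and by the passage from convergence in probability to almost sure convergence.

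Now consider time-invariant dynamics, and let $S$ be the left shift on sequences. If $g$ is a continuous self-map of a compact subset of $\mathbb R^l$, its orbits form a compact family with $S\mathcal T\subset\mathcal T$, and $(\mathcal T,S)$ is conjugate to $g$. The system is *minimal* if every orbit is dense.

Call $\mathcal T$ *uniformly gradual* if for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that

$$u,v\in\mathcal T,\quad n\ge n_0,\quad D_n(u,v)\le\delta\quad\Longrightarrow\quad\|u_{n+1}-v_{n+1}\|\le\varepsilon . \tag{12}$$

**Theorem 2** *Let $\mathcal T$ be compact with $S\mathcal T\subset\mathcal T$.*

*i) $\mathcal T$ is trackable if and only if, for every $\varepsilon\in(0,1)$, it is a countable union of compact sets satisfying G1 and G2. In that case its topological entropy is zero.*

*ii) If $\mathcal T$ is uniformly gradual, it is trackable. If $(\mathcal T,S)$ is minimal, the converse also holds.*

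We first check that the algorithm is well defined.

**Lemma 1** *Inequality (7) has a solution in $\mathbb Q^l$.*

*Proof* For a test field $\psi$ and a fixed $b\in\mathbb R^l$, there is $c>0$ such that $x^T\psi(x-b)\le-c\|x-b\|+\|b\|$ for large $\|x\|$. The field $V(x)$ inside the norm in (7) is a finite nonnegative combination of such maps. Hence $x^TV(x)\le0$ on a large sphere, and Brouwer's theorem gives a zero of $V$. By continuity, rational points near this zero satisfy (7). □

Since the observation points are rational, the choices in Step 4 are automatically measurable.

## 4 Auxiliary sequences

The observation points serve as auxiliary sequences from which the estimates are built. In this section we assume the hypotheses of Theorem 1 i) and prove that these points converge to the root on average. Of the three cell conditions, only G3 is used.

**Lemma 2** *Almost surely there is an integer $L$ such that, in all sufficiently late epochs, all agents use rounds of length $L$, accept the packet with the largest label in each round $r<m$, and choose the same points $x_k$.*

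*Proof* Under A1, the set of agents holding a maximum gains a member in every $B$ steps until it equals $\mathcal V$. So max-consensus finishes within $\tau=(N-1)B$ steps.

By (8), the counters therefore have a common value $\sigma_j$ for large $j$. Moreover, $\sigma_{j+1}=\sigma_j+1$ if the sums $c_{i,j-1}$ are not all equal, and $\sigma_{j+1}=\sigma_j$ otherwise. Once $2^{\sigma_j}\ge\tau$, all agents accept the same packets in epoch $j$ and in every later epoch. Hence $\sigma_j$ is bounded, so it is eventually constant, and the sums $c_{i,j}$ eventually agree.

In an epoch with a common round length, $c_{i,j}$ is the sum of one label from each round $r<m$. The labels are independent and continuously distributed, so different selections almost surely have different sums. All agents therefore accept the same packets. The owner of the largest label accepts its own packet, so this is the common one. Equality of the points follows from (4)–(7) by induction on $r$. □

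From now on we consider only these epochs and write $n=2^j$. For every round, including the last, let $(\lambda_r,t_r,Y_r)$ be the packet with the largest label, and let $i_r$ be its owner. Define

$$Q_j=\sum_{r=1}^m(1+\|Y_r\|)^2,\qquad E_j(M)=\sum_{r=1}^m(\|Y_r\|-M)^+ .$$

**Lemma 3** *For $s\le j$ and $u\in\mathcal N_s$,*

$$\sum_{r=1}^m\psi_s(x_{t_r}-u_{t_r})^T[Y_r]_{M_s}\le\frac{2\log|\mathcal N_s|}{\sqrt{\varepsilon_s}}+\frac{\sqrt{\varepsilon_s}M_s^2n}{2}+E_j(M_s)+2^{1+s/2}\sqrt{Q_j}. \tag{13}$$

*Proof* Fix a parity of $r$, and let $\sum'$ denote summation over the rounds of that parity. Extend (4) and (6) to $r=m+1,m+2$ by the same formulas.

Put $\Phi_r=\sum_{s\le j}2^{-s}(G_{s,r}^+)^2$. From $((a+b)^+)^2\le(a^+)^2+2a^+b+b^2$, the bound $\|\Psi_{s,k}\|\le1$ and (7), we get

$$\Phi_{r+2}\le\Phi_r+2\|Y_r\|+\|Y_r\|^2 .$$

Since $\Phi_1=\Phi_2=0$, it follows that

$${\sum}'\,\Psi_{s,t_r}(x_{t_r})^TY_r\le2^{s/2}\sqrt{Q_j}. \tag{14}$$

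Let $\eta=\sqrt{\varepsilon_s}$, and let $W_r$ be the normalizing sum in (4). Each term $\psi_s(\cdot)^T[Y_r]_{M_s}$ lies in $[-M_s,M_s]$, so Hoeffding's lemma gives

$$\log(W_{r+2}/W_r)\le\eta\,\Psi_{s,t_r}(x_{t_r})^T[Y_r]_{M_s}+\eta^2M_s^2/2 .$$

The initial value of $W_r$ is $|\mathcal N_s|$, and its final value is at least the term belonging to $u$. Hence

$${\sum}'\,\psi_s(x_{t_r}-u_{t_r})^T[Y_r]_{M_s}\le\frac{\log|\mathcal N_s|}{\eta}+{\sum}'\Big(\Psi_{s,t_r}(x_{t_r})^T[Y_r]_{M_s}+\frac{\eta M_s^2}{2}\Big).$$

Now use $\|Y-[Y]_M\|=(\|Y\|-M)^+$ and (14), and add the two parities. □

**Lemma 4** *Almost surely, for all $M\in\mathbb N$ and $\psi\in\mathcal P_0$, as $j\to\infty$,*

$$Q_j=o(n^2),\qquad E_j(M)\le4NC^2n/M+o(n), \tag{15}$$

$$\sum_{r=1}^m\psi(x_{t_r}-\theta_{t_r})^TY_r=\frac1L\sum_{k\in I_j}\psi(x_k-\theta_k)^Tf_k(x_k)+o(n). \tag{16}$$

*Proof* Let $O^0_{i,k}=O_{i,k}-\nu_{i,k}$. By A3 and A4, $\mathbb E[\|O^0_{i,k}\|^2\mid\mathcal F_{k-1}]\le2C^2$.

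To prove (15), bound the sums over the selected pairs $(i_r,t_r)$ by sums over all $i$ and all $k\le2n$. The series $\sum_k\|O^0_{i,k}\|^2/k^2$ has finite expectation, so Kronecker's lemma gives $\sum_{k\le2n}\|O^0_{i,k}\|^2=o(n^2)$. Also,

$$\sum_{k\le2n}\|\nu_{i,k}\|^2\le\Big(\sum_{k\le2n}\|\nu_{i,k}\|\Big)^2=o(n^2).$$

This proves the first estimate. The variable $(\|O^0_{i,k}\|-M)^+$ has conditional mean at most $2C^2/M$ and bounded conditional variance. The martingale strong law and A4 then give the second.

For (16), put $Z_{i,k}=\psi(x_{i,k}-\theta_k)^TO^0_{i,k}$. Fix a deterministic value of $L$. Let $\Omega_j$ be the event that all agents use this round length in epoch $j$. It is determined at the start of the epoch. On $\Omega_j$, conditionally on everything preceding the draws of round $r$, the pair $(i_r,t_r)$ is uniform on $\mathcal V\times J_r$. This holds whether or not the agents agree on their points. Thus

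$$\Delta_r=\mathbb I_{\Omega_j}\Big(Z_{i_r,t_r}-\frac1{NL}\sum_{i\in\mathcal V}\sum_{k\in J_r}Z_{i,k}\Big)$$

are martingale differences with $\mathbb E\Delta_r^2\le2C^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $\sum_r\Delta_r=o(n)$ almost surely. This holds simultaneously for the countably many $L$ and $\psi$.

Finally, $\sum_{k\in I_j}\psi(x_{i,k}-\theta_k)^Te_{i,k}=o(n)$ by the martingale strong law, and the outliers contribute $o(n)$. Lemma 2 and (1) now yield (16). □

**Lemma 5** *Almost surely, $D_n(x_i,\theta)\to0$ as $n\to\infty$, for every $i$.*

*Proof* Fix a sample path on which Lemmas 2 and 4 hold. Given $\kappa>0$, let $\psi^*$ and $a$ be supplied by A2. Let $b_j$ be the number of $k\in I_j$ with $\|x_k-\theta_k\|\ge\kappa$.

Let $\beta>0$. Choose $\psi\in\mathcal P_0$ with $\sup\|\psi-\psi^*\|\le\beta$, and an integer $M\ge4NC^2/\beta$. Since $\psi$ is bounded and uniformly continuous, there is $\Lambda$ such that

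$$\|\psi(y)-\psi(y')\|\le\beta/M+\Lambda\rho(y,y')\quad\text{for all }y,y' .$$

For $\varepsilon=2^{-q}$, take $F\in\mathcal C_q$ containing $\theta$, and let $s$ be the tester $(q,F,\psi,M)$. For large $j$ we have $s\le j$, and G3 gives $\log|\mathcal N_s|\le2\varepsilon n$. Some $u\in\mathcal N_s$ satisfies $\sum_{k\le2n}\rho(u_k,\theta_k)\le2\varepsilon n$. Using (16), then (13) and (15), we obtain

$$\begin{aligned}
\frac{ab_j}{L}-C\beta n-o(n)&\le\sum_r\psi(x_{t_r}-\theta_{t_r})^TY_r\\
&\le\sum_r\psi(x_{t_r}-u_{t_r})^T[Y_r]_M+\beta n+2M\Lambda\varepsilon n+E_j(M)\\
&\le\big(3\beta+2M\Lambda\varepsilon+(4+M^2)\sqrt\varepsilon\,\big)n+o(n).
\end{aligned}$$

Divide by $n$, and let $j\to\infty$, then $q\to\infty$, then $\beta\to0$. This gives $b_j=o(2^j)$. So the times at which $\|x_{i,k}-\theta_k\|\ge\kappa$ have density zero. Since $\kappa$ is arbitrary and $\rho\le1$, the lemma follows. □

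## 5 Proof of the main result

The next lemma is deterministic and uses only G1 and G2.

**Lemma 6** *If $\theta\in\mathcal T$ and $D_n(x_i,\theta)\to0$, then the estimates of Step 4 satisfy $\hat\theta_{i,k}-\theta_k\to0$.*

*Proof* Give $\mathcal Z$ the metric $d(z,z')=\sup_nD_n(z,z')$. Setting the entries of $z$ after time $n$ to zero moves it by at most $\sup_{m>n}D_m(z,0)$. Hence $\mathcal Z_0$ is dense in $\mathcal Z$.

Fix $q$, and take $F\in\mathcal C_q$ containing $\theta$. Since $x_i-\theta\in\mathcal Z$, some $z\in\mathcal Z_0$ satisfies $d(x_i-\theta,z)\le\delta_{q,F}/2$. Then $\theta$ is a witness for $(F,z)$ at all times.

For each pair, the set of witnesses is compact and decreases with $n$. Let $(F^*,z^*)$ be the first pair that has a witness at every time. The finitely many earlier pairs eventually have none, so Step 4 selects $(F^*,z^*)$ for all large $n$. By compactness, some $u^*\in F^*$ is a witness at all times.

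Any witness $u$ for this pair at time $n$ satisfies $D_n^*(u,u^*)\le\delta_{q,F^*}$. By G1, $\|u_{n+1}-u^*_{n+1}\|\le2^{-q}$ for large $n$. Moreover,

$$D_n(u^*,\theta)\le D_n(z^*,0)+D_n(u^*+z^*,x_i)+D_n(x_i,\theta)\le\delta_{q,F^*}/2+o(1).$$

By G2, $\limsup_k\|u^*_k-\theta_k\|\le2^{-q}$. Therefore

$$\limsup_k\|\hat\theta^{\,q}_{i,k}-\theta_k\|\le2\cdot2^{-q}\quad\text{for every }q .$$

For each fixed $p$, the inequality in (10) thus holds for large $n$, so the selected level tends to infinity. Summing (10) gives $\|\hat\theta_{i,k}-\hat\theta^{\,p}_{i,k}\|\le8\cdot2^{-p}$ for large $k$. Hence $\limsup_k\|\hat\theta_{i,k}-\theta_k\|\le10\cdot2^{-p}$ for every $p$. □

*Proof of Theorem 1* Assertion i) follows from Lemmas 2, 5 and 6. We prove ii).

Fix a successful procedure and $\varepsilon\in(0,1)$, and put $\gamma=\varepsilon/24$. Write $\mathbb P_y$ for the joint law of the internal randomness and the observations (11) when $\theta+z=y$.

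Suppose two laws differ only in the conditional means $\mu_k$ and $\mu_k'$ of the Gaussian observations. By the chain rule, their Kullback–Leibler divergence up to time $n$ is

$$\frac12\sum_{k\le n}\mathbb E\|\mu_k-\mu_k'\|^2, \tag{17}$$

with expectation under the first law. We shall also use

$$\tfrac12\|[a]_1-[b]_1\|^2\le2\rho(a,b). \tag{18}$$

The law of $\hat\theta_k$ under $\mathbb P_y$ depends only on $y_1,\dots,y_k$. By (17), (18) and Pinsker's inequality, it does so continuously in total variation. Fatou's lemma then shows that

$$\pi_k(u,z)=\mathbb P_{u+z}\big(\|\hat\theta_k-u_k\|>\gamma\big)$$

is lower semicontinuous for coordinatewise convergence of $(u,z)$.

*Construction of the cells.* The space $(\mathcal Z,d)$ is complete. Indeed, a Cauchy sequence converges in each coordinate. It then converges in $d$, because $d$ is a supremum of coordinatewise continuous functions, and its limit lies in $\mathcal Z$.

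For fixed $u\in\mathcal T$, the closed sets $\{z:\pi_k(u,z)\le\gamma\text{ for all }k\ge n_1\}$, $n_1\in\mathbb N$, cover $\mathcal Z$. By Baire's theorem, one of them contains a ball. Consequently $\mathcal T$ is covered by the sets

$$F=\{u\in K:\ \pi_k(u,z)\le\gamma\text{ whenever }k\ge n_1,\ z\in\mathcal Z,\ d(z,z^0)\le2\delta\}. \tag{19}$$

Here $K$ runs through countably many compact sets with union $\mathcal T$, $z^0\in\mathcal Z_0$, $\delta>0$ is rational, and $n_1\ge1/\delta$ is an integer. There are countably many such sets, and they are compact by lower semicontinuity. We show that each nonempty one is an $\varepsilon$-cell, with this $\delta$ and $n_0=\lceil n_1/\gamma\rceil$.

*Verification of G1.* Let $u,v\in F$, $n\ge n_0$ and $D_n^*(u,v)\le\delta$. Put $z=z^0+(u-v)\mathbb I_{[1,n+1]}$. Then

$$d(z,z^0)=D^*_{n+1}(u,v)\le\delta+\frac1{n+1}\le2\delta ,$$

and $v+z$ agrees with $u+z^0$ up to time $n+1$. By (19), under $\mathbb P_{u+z^0}$ the estimate $\hat\theta_{n+1}$ is within $\gamma$ of both $u_{n+1}$ and $v_{n+1}$ with probability at least $1-2\gamma>0$. Hence $\|u_{n+1}-v_{n+1}\|\le2\gamma$.

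*Verification of G2.* Let $u\in F$, $v\in\mathcal T$ and $\limsup_nD_n(u,v)\le\delta$. Choose $m_0$ such that $D_m(u,v)\le2\delta$ for $m>m_0$, and put

$$y=v+z^0+(u-v)\mathbb I_{[1,m_0]} .$$

Since $y-v\in\mathcal Z$, we have $\mathbb P_y(\|\hat\theta_k-v_k\|>\gamma)\to0$.

On the other hand, for $k>m_0$ the sequence $y$ agrees up to time $k$ with $u+z$, where $z=z^0+(v-u)\mathbb I_{(m_0,k]}$ satisfies $d(z,z^0)\le2\delta$. By (19), $\mathbb P_y(\|\hat\theta_k-u_k\|>\gamma)\le\gamma$ for large $k$. Hence $\|u_k-v_k\|\le2\gamma$ for large $k$.

*Verification of G3.* Add an independent copy $(e_k')$ of the noise to the internal randomness. Let $\tilde\theta_k$ be the value that $\hat\theta_k$ takes when $O_k$ is replaced by $[-x_k]_1+e_k'$. It depends only on the internal randomness and $O_1,\dots,O_{k-1}$.

Let $u\in F$, and let $z$ be $z^0$ with its $k$th entry replaced by $-u_k$. The law of $\tilde\theta_k$ under $\mathbb P_{u+z^0}$ equals the law of $\hat\theta_k$ under $\mathbb P_{u+z}$, and $d(z,z^0)\le1/k$. So (19) gives $\mathbb E_{u+z^0}\rho(\tilde\theta_k,u_k)\le2\gamma$ for $k\ge n_1$. Therefore

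$$\mathbb E_{u+z^0}D_n(\tilde\theta,u)\le3\gamma\quad\text{for }n\ge n_0 . \tag{20}$$

Let $\mathbb P'$ be the law under which $O_k=[\tilde\theta_k+z_k^0-x_k]_1+e_k$. It does not depend on $u$. By (17), (18) and (20), the divergence of $\mathbb P_{u+z^0}$ from $\mathbb P'$ up to time $n$ is at most $6\gamma n=\varepsilon n/4$.

Let $\mathcal U$ be a maximal subset of $F$ whose mutual $D_n$-distances exceed $\varepsilon$. It is finite, and it is an $\varepsilon$-net of $F$. The events

$$A_u=\{D_n(\tilde\theta,u)\le\varepsilon/2\},\qquad u\in\mathcal U,$$

are disjoint, so $\mathbb P'(A_u)\le1/|\mathcal U|$ for some $u$. By (20) and Markov's inequality, $\mathbb P_{u+z^0}(A_u)\ge1/2$. The data processing inequality for this event gives

$$\tfrac12\log|\mathcal U|-\log2\le\varepsilon n/4 .$$

Since $\varepsilon n\ge24$, we conclude that $\log|\mathcal U|\le\varepsilon n$. This proves ii).

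The final equivalence follows because the benchmark satisfies A1–A4. □

For Theorem 2 we use the following result of Blanchard, Host and Ruette [22, Lemmas 4–6 and Section 4.2]. *Let $\mu$ be an ergodic measure of positive entropy for a homeomorphism of a compact metric space. Then there is a coupling of $\mu$ with itself that is carried by pairs whose forward orbits are asymptotic, and is not carried by the diagonal.*

*Proof of Theorem 2* i) If the topological entropy is zero, then G3 holds for $\mathcal T$ and all its subsets, by the definition of entropy through spanning sets. By Theorem 1, it remains to show that the existence of covers satisfying G1 implies zero entropy.

Suppose the entropy is positive. The variational principle [25] gives an ergodic measure $\mu$ on $\mathcal T$ of positive entropy. Apply the quoted result to the inverse shift on its two-sided extension. We obtain two-sided random sequences $U,V$, each with the stationary law extending $\mu$, such that $\mathbb P(U\ne V)>0$ and

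$$\|U_k-V_k\|\to0\quad\text{almost surely as }k\to-\infty . \tag{21}$$

After shifting both sequences, we may assume that $p=\mathbb P(\|U_1-V_1\|>\varepsilon)>0$ for some $\varepsilon\in(0,1)$. From the cover at level $\varepsilon$, choose finitely many sets whose union has $\mu$-measure greater than $1-p/2$.

Put $U^n=(U_{k-n})_{k\ge1}$, and define $V^n$ likewise. Both have law $\mu$. By (21), almost surely

$$D_n^*(U^n,V^n)\le\sup_{t\ge n/2}\rho(U_{-t},V_{-t})+\frac2n\sum_{t=0}^{n-1}\rho(U_{-t},V_{-t})\to0 .$$

The distance between $U^n$ and $V^n$ in a product metric also tends to zero. For a closed set $F$ with $\beta$-neighbourhood $F^\beta$, we thus have

$$\limsup_n\mathbb P(U^n\in F,\ V^n\notin F)\le\mu(F^\beta\setminus F),$$

and the right side tends to zero with $\beta$.

For large $n$ it follows that, with positive probability, $U^n$ and $V^n$ lie in the same chosen set, satisfy the hypothesis of G1, and differ by more than $\varepsilon$ at index $n+1$. This contradicts G1.

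ii) Condition (12) gives G1 and G2 for $F=\mathcal T$, with $\delta/2$ in place of $\delta$. So i) applies.

Conversely, let $\mathcal T$ be minimal and trackable, and fix $\varepsilon\in(0,1)$. By Baire's theorem, some $\varepsilon$-cell $F$, with constants $\delta$ and $n_0$, has nonempty interior in $\mathcal T$. Hence there are $w\in\mathcal T$, an integer $p$ and $\beta\in(0,1/2)$ such that

$$\{u\in\mathcal T:\rho(u_k,w_k)<2\beta\text{ for }k\le p\}\subset F .$$

Let $W$ be the same set with $\beta$ in place of $2\beta$. By minimality and compactness, there is $t_0$ such that every orbit visits $W$ in any $t_0$ consecutive steps. Put $\delta_1=\min\{\delta,\beta/p\}$, and suppose that $D_n(u,v)\le\delta_1/(4t_0)$.

Call $s\in\{0,\dots,n-1\}$ bad if $D^*_{n-s}(S^su,S^sv)>\delta_1$. For bad $s$, the index $s+1$ begins a subinterval of $[1,n]$ on which $\rho(u_k,v_k)$ has average greater than $\delta_1$. Selecting such intervals greedily from the left covers all these indices by disjoint intervals. Hence the number of bad $s$ is at most $nD_n(u,v)/\delta_1\le n/(4t_0)$.

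At least $\lfloor n/(2t_0)\rfloor$ values $s\le n/2$ satisfy $S^su\in W$. For large $n$, independently of $u$ and $v$, one of them is not bad, and $n-s\ge\max\{n_0,p\}$. For this $s$ and $k\le p$,

$$\rho(u_{s+k},v_{s+k})\le k\delta_1\le\beta .$$

So $S^su$ and $S^sv$ both lie in $F$. Applying G1 at time $n-s$ gives $\|u_{n+1}-v_{n+1}\|\le\varepsilon$, which is (12). □

## 6 Examples

We now apply the criterion to three kinds of motion. The first two use a standard property of polynomials. Its use for unipotent dynamics goes back to Margulis and Dani; see [24].

**Lemma 7** *Let $c_d=(4d+4)^{-d-1}$. If $P$ is a vector polynomial of degree at most $d$ and $J$ is a finite interval of integers, then $\|P(k)\|\ge c_d\max_J\|P\|$ for at least $c_d|J|$ points $k\in J$.*

*Proof* If $|J|<2d+2$, a maximizer suffices. Otherwise, suppose the inequality fails at more than half of the points. Then $d+1$ of these points have mutual distances at least

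$$\lfloor|J|/(2d+2)\rfloor\ge|J|/(4d+4).$$

Lagrange interpolation at these points gives

$$\max_J\|P\|<(d+1)(4d+4)^dc_d\max_J\|P\|=\tfrac14\max_J\|P\|,$$

which is impossible. □

**Proposition 1** *Fix a path $(h_k)$ and a degree $d$. The family of sequences $h_k+P(k)+b_k$, where $P$ is a polynomial of degree at most $d$ and $\sum_k\|b_{k+1}-b_k\|<\infty$, is trackable.*

*Proof* Bounding the coefficients of $P$, the value $b_1$ and the variation of $b$ by $c\in\mathbb N$ gives increasing compact sets $K_c$ that cover the family.

Fix $\varepsilon\in(0,1)$ and put $\beta=c_d\varepsilon/8$. Let $F_c$ consist of those $u\in K_c$ for which some polynomial $P_u$, of degree at most $d$ and with coefficients bounded by $c$, satisfies $\|u_k-h_k-P_u(k)\|\le\beta$ for $k\ge c$. These sets are compact and increasing. They cover the family because $b_k$ converges.

Let $u,v\in F_c$, $n\ge2c/c_d$ and $\|u_{n+1}-v_{n+1}\|>\varepsilon$. Then $\|(P_u-P_v)(n+1)\|\ge\varepsilon/2$. By Lemma 7, at least $c_dn-c$ times $k\le n$ satisfy $\rho(u_k,v_k)\ge c_d\varepsilon/4$. Hence $D_n(u,v)\ge c_d^2\varepsilon/8$.

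This proves G1 with $\delta=c_d^2\varepsilon/16$. It also proves G2, because any two trajectories lie in a common $F_c$ and $\delta$ does not depend on $c$. A grid on the coefficients gives a net of size polynomial in $n$, which proves G3. □

With $d=0$ and $h_{k+1}=g_k(h_k)$, this includes all the root dynamics allowed in [1].

With $d=1$ it includes, almost surely, the target simulated there. Its velocity differs from its limit by $O(k^{-3/2})$ in root mean square, and this is summable. The linear sensors of that simulation satisfy A2–A4 after $\tanh$ is applied to each observed coordinate. The resulting regression functions are bounded, odd and strictly increasing in the observed error coordinate, so $\psi(z)=-[z]_1$ works.

For a map of a compact space, (12) does not depend on the metric or on the embedding in $\mathbb R^l$. Indeed, for two compatible metrics $\rho,\rho'$ and any $\beta>0$, there is $\Lambda$ with $\rho'\le\beta+\Lambda\rho$.

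**Proposition 2** *Let $\Gamma$ be a discrete cocompact subgroup of a Lie group $G$. Suppose a continuous map $g$ of $G/\Gamma$ satisfies $g(\exp(X)z)=\exp(AX)g(z)$, where $A$ is a unipotent linear map of the Lie algebra. Then the orbits of $g$ are trackable.*

*Proof* Choose $\varepsilon_0$ such that $X\mapsto\exp(X)z$ is injective on $\|X\|\le\varepsilon_0$ for every $z$. For orbits $u,v$, let $\ell_k=\|X_k\|$ if $v_k=\exp(X_k)u_k$ with $\|X_k\|\le\varepsilon_0$, and let $\ell_k=\varepsilon_0$ otherwise. By compactness, $\ell_k$ is small if and only if $u_k$ and $v_k$ are close, uniformly in these points.

Let $\varepsilon<\varepsilon_0/\|A\|$, and suppose $\ell_{n+1}>\varepsilon$. Cut $\{1,\dots,n+1\}$ into intervals, ending one at each time with $\ell_k>\varepsilon$. Whenever $\ell_k\le\varepsilon$ we have $X_{k+1}=AX_k$. So on each interval with more than one point, $X_k$ is a polynomial in $k$ of degree at most $d=\dim G$.

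By Lemma 7, $\ell_k\ge c_d\varepsilon$ on at least a fraction $c_d$ of every interval. Hence, for large $n$, $D_n(u,v)$ is bounded below by a positive constant independent of $u$, $v$ and $n$. This proves (12), and Theorem 2 applies. □

Proposition 2 covers the skew shift $(x,y)\mapsto(x+\alpha,y+x)$ of the torus, whose iterates have Lipschitz constants of order $n$. It also covers the time-one horocycle map of a compact hyperbolic surface, which is mixing and has Lipschitz constants of order $n^2$.

Slower growth does not imply trackability. Furstenberg [23] constructed an irrational $\alpha$ and a real-analytic periodic function $\varphi$ such that the torus map

$$g(x,y)=(x+\alpha,\ y+\varphi(x)) \tag{22}$$

is minimal, while $\varphi(x)=H(x+\alpha)-H(x)$ almost everywhere for a measurable $H$. Since $\int\varphi'=0$, unique ergodicity of the rotation gives $\sup\|Dg^n\|=o(n)$.

**Proposition 3** *The orbits of (22) are not trackable.*

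*Proof* Otherwise (12) holds, by Theorem 2. For fixed $t$ and almost every $x$, the orbits of $(x,H(x))$ and $(x+t,H(x+t))$ stay on the graph of $H$. Their distance at step $k$ is $w_t(x+k\alpha)$, where

$$w_t(x)=|t|_{\mathbb T}+|H(x+t)-H(x)|_{\mathbb T}$$

and $|\cdot|_{\mathbb T}$ is the distance to the nearest integer.

By the ergodic theorem, their average distance converges to $\int w_t$. This integral tends to zero with $t$, by continuity of translation in $L^1$. So, given $\varepsilon>0$, (12) yields $\limsup_kw_t(x+k\alpha)\le\varepsilon$ for small $t$ and almost every $x$. By ergodicity, $w_t\le\varepsilon$ almost everywhere.

Thus the translates of $e^{2\pi\mathrm iH}$ converge to it in $L^\infty$. Its mollifications therefore converge uniformly, and it equals a continuous function almost everywhere. The graph of that function is a proper closed invariant subset of the torus, which contradicts minimality. □

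## 7 Conclusion

Under A1–A4, a σ-compact family of root trajectories can be tracked almost surely if and only if it is gradual. The answer is the same for a single agent and for an unbalanced time-varying network. For minimal dynamics on a compact set, it reduces to the single implication (12).

It remains open to characterize trackability under martingale noise without outliers. It would also be useful to find efficient recursions, with rates, for structured families such as those of Proposition 2.

## 8 Notations

| Symbol | Meaning |
|---|---|
| $[z]_R$ | Projection of $z$ onto the ball of radius $R$ |
| $\mathbb I$ | Indicator function |
| $\mathcal T$, $S$ | Family of root trajectories; left shift |
| $\rho$ | Euclidean distance truncated at 1 |
| $D_n$, $D_n^*$ | Average of $\rho$ up to time $n$; its running maximum |
| $\mathcal Z$, $\mathcal Z_0$ | Sequences with $D_n(z,0)\to0$; finitely supported rational sequences |
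| $\mathcal C_q$ | Countable cover of $\mathcal T$ by $2^{-q}$-cells |
| $\mathcal P_0$ | Countable dense set of test fields |
| $I_j$, $J_r$ | Epoch $j$; round $r$ of an epoch |
| $x_{i,k}$, $\hat\theta_{i,k}$ | Observation point and estimate of agent $i$ |

## References

1. K. Fu, H.-F. Chen, W. Zhao, Distributed dynamic stochastic approximation algorithm over time-varying networks. *Auton. Intell. Syst.* **1** (2021)
2. V. Dupač, A dynamic stochastic approximation method. *Ann. Math. Stat.* **36**, 1695–1702 (1965)
3. D. Ruppert, A new dynamic stochastic approximation procedure. *Ann. Stat.* **7**, 1179–1195 (1979)
4. H.-F. Chen, K. Uosaki, Convergence analysis of dynamic stochastic approximation. *Syst. Control Lett.* **35**, 309–315 (1998)
5. J. Lei, H.-F. Chen, Distributed stochastic approximation algorithm with expanding truncations. *IEEE Trans. Autom. Control* **65**, 664–679 (2020)
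6. E. C. Hall, R. M. Willett, Dynamical models and tracking regret in online convex programming. arXiv:1301.1254
7. S. Shahrampour, A. Jadbabaie, Distributed online optimization in dynamic environments using mirror descent. *IEEE Trans. Autom. Control* **63**, 714–725 (2018)
8. J. Cutler, D. Drusvyatskiy, Z. Harchaoui, Stochastic optimization under distributional drift. arXiv:2108.07356
9. S. Khodadadian, Stochastic tracking of drifting affine fixed points. arXiv:2610.25699
10. G. Bianchin, B. Van Scoy, The internal model principle of time-varying optimization. arXiv:2407.08037
11. S. Tripathi, M. Raissi, Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953
12. L. Liang, Y. Song, K. Yuan, Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483
13. S. P. Lalley, A. B. Nobel, Denoising deterministic time series. arXiv:nlin/0604052
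14. K. McGoff, A. B. Nobel, Empirical risk minimization and complexity of dynamical models. arXiv:1611.06173
15. D. Ornstein, B. Weiss, Mean distality and tightness. *Proc. Steklov Inst. Math.* **244**, 295–302 (2004)
16. V. Vovk, A. Takemura, G. Shafer, Defensive forecasting, in *Proc. AISTATS* (2005)
17. D. P. Foster, S. Hart, Forecast-hedging and calibration. arXiv:2210.07169
18. N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games* (Cambridge University Press, 2006)
19. E. M. Gold, Language identification in the limit. *Inf. Control* **10**, 447–474 (1967)
20. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466 (1991)
21. D. Mosk-Aoyama, D. Shah, Fast distributed algorithms for computing separable functions. *IEEE Trans. Inf. Theory* **54**, 2997–3007 (2008)
22. F. Blanchard, B. Host, S. Ruette, Asymptotic pairs in positive-entropy systems. *Ergod. Theory Dyn. Syst.* **22**, 671–686 (2002). arXiv:1901.00327
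23. H. Furstenberg, Strict ergodicity and transformation of the torus. *Am. J. Math.* **83**, 573–601 (1961)
24. D. Y. Kleinbock, G. A. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. Math.* **148**, 339–360 (1998)
25. P. Walters, *An Introduction to Ergodic Theory* (Springer, 1982)
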